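# Minimum Backlog of Scheduled Multi-access Communication with Joint Decoding, Poisson Arrivals and Long Messages in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider the mean number of messages present, or backlog, in scheduled communication from $J$ transmitters over a Gaussian multiaccess channel with fixed received powers, random coding and joint decoding. Messages have a common length and arrive in Poisson processes with nat arrival rate vector $(1-\epsilon)r$, where $r$ is on the dominant face of the capacity region. Sayee and Mukherji showed that state-independent scheduling loses nothing in stability. We determine how far the use of the state can reduce the backlog, taking the limit of long messages first and optimizing the number of jointly decoded messages. Then, (i) for all powers and all such $r$, the minimum backlog multiplied by $\epsilon$ converges as $\epsilon\to0$, and an explicit recursion gives the limit up to absolute constant factors, (ii) for equal powers, a fixed signal-to-noise ratio, large $J$ and $\epsilon\le J^{-6}$, the minimum backlog at a corner point has order $(\ln J)^{3/2}/\epsilon$, while every state-independent policy has backlog of order at least $J/(\epsilon\ln J)$, and (iii) at a corner point with equal rates, the limit in (i) has order $(\ln J)^{5/2}$.

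## I. INTRODUCTION

Random message arrivals and random-coded multiaccess communication were combined in one model in [1]. For joint maximum-likelihood decoding of at most $\mathsf K$ messages, Sayee and Mukherji [2] showed that (i) policies that ignore the queues achieve the interior of the stability region of all stationary policies, with finite mean backlog, and (ii) for long messages and growing $\mathsf K$, these regions fill the capacity region. They did not determine the size of the backlog. Delay-optimal rate allocations are known for symmetric multiaccess systems [3], [4], and heavy-traffic optimal policies are known when one capacity constraint is critical [5], [6]. At a corner point, however, $J$ constraints are critical together. For switched networks, Shah, Walton and Zhong [7] ask how the minimum backlog depends on the constraints, and give an upper bound linear in their number. The policy-independent lower bound of [8] gives, for the total backlog with Poisson arrivals at load $1-\epsilon$, only $1/(2\epsilon)$ to first order. Bounds of these two kinds leave a gap of order at least $J$.

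In this paper we use the model of [2] with Poisson arrivals, a common message alphabet, and fades that are fixed and included in the received powers. The scheduler may know the arrival rates and use the whole history of the queues. Our lower bounds hold for every message length and every $\mathsf K$. The upper bounds hold for long messages, with a finite $\mathsf K$ that depends on $\epsilon$.

The results are as follows. Sections IV and V express the minimum heavy-traffic backlog through a Gaussian supremum $\Gamma$. This reduction is in the spirit of Brownian approximation and discrete-review control [9]. The main result, Theorem 6.1, evaluates $\Gamma$ up to absolute constants for every power vector and every point of the dominant face. Section VII gives the consequences for many transmitters. At an equal-power corner point with fixed signal-to-noise ratio, $\Gamma$ has order $(\ln J)^{3/2}$. Thus the policies of [2] can be improved by a factor nearly linear in $J$, but no policy comes within a constant factor of a single pooled queue.

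The fractional exponents have the same origin as the $(\ln n)^{3/4}$ factor in up-right matching, due to Shor [10], Leighton and Shor [11], and Rhee and Talagrand [12]. Related Gaussian results are in [13], [14]. For equal weights, Lemmas 6.1 and 6.2 below are a Gaussian form of that known estimate. The queueing problem requires arbitrary weights, and we obtain the sharp order for all of them. The multiscale perturbation in Lemma 6.2 adapts the idea of [10], [11], [13]. The ordering of maximizers in Lemma 6.1 is also used in [14].

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive absolute constants.

## II. THE INFORMATION THEORETIC MODEL

Let $\mathcal J=\{1,\dots,J\}$, $J\ge2$, and write $x(S)=\sum_{j\in S}x_j$. For received powers $P_j>0$ and noise variance $\sigma^2$, define

$$C(S)=\ln\Big(1+\frac{P(S)}{\sigma^2}\Big),\qquad \mathcal C=\{x\in\mathbb R_+^J: x(S)\le C(S)\text{ for all }S\subseteq\mathcal J\}.$$

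Each message takes one of $M$ values. A schedule is a vector $s\in\mathbb Z_+^J$ with $s(\mathcal J)\le\mathsf K$. Fix the tolerable error probability $p_e\in(0,1)$. As in [2], the code word length $N(s)$ for a parameter $\rho\in(0,1]$ is the least positive integer $N$ for which Gallager's random coding bound [15] satisfies

$$\sum_{\emptyset\ne S\subseteq\mathcal J}\exp\big(\rho s(S)\ln M-NE_{o,S}\big)\le p_e,\qquad E_{o,S}=\rho\ln\Big(1+\frac{P(S)}{(1+\rho)\sigma^2}\Big).\tag{1}$$

*Lemma 2.1:* (a) Every schedule satisfies $s\ln M/N(s)\in\mathcal C$.

(b) For each $\kappa\in(0,1)$ there are $\rho$ and $n_0$ such that $N(s)\le n$ whenever $n\ge n_0$ and $s\ln M/n\in\kappa\mathcal C$.

*Proof:* Every exponent in (1) is negative at $N(s)$, and $E_{o,S}\le\rho C(S)$. This gives (a). For (b), choose $\rho$ so small that $E_{o,S}>\rho\kappa C(S)$ for all non-empty $S$. The sum at $N=n$ is then at most $\sum_S\exp(-n(E_{o,S}-\rho\kappa C(S)))$, which tends to zero. ∎

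Throughout, $r$ is on the *dominant face*, i.e., $r\in\mathcal C$ and $r(\mathcal J)=C(\mathcal J)$. Then $r_j\ge C(\mathcal J)-C(\mathcal J\setminus\{j\})>0$. Call a non-empty set $S$ *tight* if $r(S)=C(S)$. If neither of $S,S'$ contains the other, strict concavity of the logarithm gives

$$r(S)+r(S')\le C(S\cup S')+C(S\cap S')<C(S)+C(S').$$

Hence the tight sets form a chain $S_1\subset\dots\subset S_m=\mathcal J$. With $S_0=\emptyset$, put

$$G_k=S_k\setminus S_{k-1},\qquad u_k=C(S_k),\qquad a_k=u_k-u_{k-1}=r(G_k).$$

At the *corner point* $r_j=C(\{1,\dots,j\})-C(\{1,\dots,j-1\})$ we have $m=J$ and $a=r$.

## III. QUEUEING-THEORETIC MODEL

A slot is one channel use, and one unit of time is $\ln M$ slots. Transmitter-$j$ generates messages in a Poisson process of rate $(1-\epsilon)r_j$, independently of the other transmitters, where $0<\epsilon\le1/2$. A message joins its queue at the next slot boundary. The batch arrivals are therefore i.i.d., with $(1-\epsilon)r_j$ nats per slot at queue-$j$.

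A policy $\omega$ groups waiting messages into joint messages. A joint message of schedule $s$ contains at most $s_j$ messages from queue-$j$, and departs after $N(s)$ slots of transmission, which need not be consecutive. At most one joint message is transmitted in each slot. Policies may be randomized and history-dependent. A policy is *state-independent*, as in [2], if the schedule that may be used in each slot is drawn from a fixed distribution $p(s)$, independently of the other draws and of the arrivals.

Let $Q_n$ be the number of messages present at the $n$th slot boundary, starting from an empty system. Define

$$\overline Q(\omega)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb EQ_i,\qquad Q^*(\epsilon)=\inf_{\mathsf K,\rho}\ \limsup_{M\to\infty}\ \inf_\omega\overline Q(\omega).$$

While a message is transmitted under schedule $s$, we credit it with service at rate $\ln M/N(s)$ per unit time. It departs when its credit reaches one. By Lemma 2.1(a), the queues in any set $S$ receive credit at total rate at most $C(S)$. This is the only property of the codes used in the lower bounds.

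## IV. A GENERAL LOWER BOUND TO THE BACKLOG

A *staircase* is a finite non-increasing sequence $\tau=(\tau_k)$ of non-negative real numbers, called heights. For independent standard Brownian motions $B_k$, define

$$\Gamma(a)=\mathbb E\sup_{\tau_1\ge\dots\ge\tau_m\ge0}\ \sum_{k=1}^m\big[B_k(a_k\tau_k)-a_k\tau_k\big].\tag{2}$$

Since $\mathbb E\sup_{t\ge0}(B(t)-t)=1/2$, we have $1/2\le\Gamma(a)\le m/2$. By Brownian scaling, multiplying the drift terms in (2) by $\delta>0$ changes its value to $\Gamma(a)/\delta$. For independent unit-rate Poisson processes $\Pi_k$, define also

$$Z(\delta)=\sup_{\tau_1\ge\dots\ge\tau_m\ge0}\ \sum_{k=1}^m\big[\Pi_k(a_k\tau_k)-(1+\delta)a_k\tau_k\big].$$

*Lemma 4.1:* For $0<\delta\le1$, $\ |\mathbb EZ(\delta)-\Gamma(a)/\delta|\lesssim m\ln(e/\delta)$.

*Proof:* The Komlós–Major–Tusnády approximation, in the form given in [16], couples $\Pi_k$ and $B_k$ so that

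$$|\Pi_k(t)-t-B_k(t)|\le R_k\ln(2+t)\quad\text{for all }t\ge0,$$

where $R_k$ has a fixed distribution with a finite exponential moment. Take these couplings independent. The right side is at most $\delta^2t/2+R_k\ln(2+2R_k/\delta^2)$, and the last term has mean $\lesssim\ln(e/\delta)$. Up to the stated error, $\mathbb EZ(\delta)$ thus lies between the two numbers $\Gamma(a)/(\delta\pm\delta^2/2)$. Each differs from $\Gamma(a)/\delta$ by at most $\Gamma(a)\le m/2$. ∎

*Theorem 4.1:* There is an absolute constant $b$ such that, for all $M,\mathsf K,\rho$ and every policy $\omega$,

$$\overline Q(\omega)\ge\frac{\Gamma(a)}\epsilon-b\,m\ln\frac e\epsilon .$$

*Proof:* Consider a slot boundary at time $t$, and let $t\ge\tau_1\ge\dots\ge\tau_m\ge\tau_{m+1}=0$. For each $k$, mark the messages of $G_k$ generated in $(t-\tau_k,t]$. During $(t-\tau_k,t-\tau_{k+1}]$, all existing marked messages belong to $S_k$. The total credit of the marked messages at time $t$ is therefore at most

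$$\sum_ku_k(\tau_k-\tau_{k+1})=\sum_ka_k\tau_k.$$

The number present is at least the number marked minus this sum. On each sample path this holds for all $\tau$ simultaneously. Reversing time in the arrival processes and using monotone convergence,

$$\liminf_n\mathbb EQ_n\ge\mathbb E\sup_\tau\sum_k\big[\Pi_k((1-\epsilon)a_k\tau_k)-a_k\tau_k\big]=\mathbb EZ\Big(\frac\epsilon{1-\epsilon}\Big).$$

Apply Lemma 4.1 and $\Gamma(a)\le m/2$. ∎

*Theorem 4.2:* For all $M,\mathsf K,\rho$, every state-independent policy satisfies

$$\overline Q(\omega)\ge\frac{1-\epsilon}{2\epsilon}\cdot\frac{\big(\sum_j\sqrt{r_j}\big)^2}{\sum_jr_j}.$$

*Proof:* Put $\lambda=(1-\epsilon)r$ and $\bar r=\sum_sp(s)s\ln M/N(s)\in\mathcal C$. For every $\tau$ up to the current time, the number at queue-$j$ is at least its arrivals in the last $\tau$ time units minus the credit offered to it in that period. The offered credit is independent of the arrivals and has mean $\bar r_j\tau$. By Jensen's inequality, the lower limit of the mean number at queue-$j$ is at least

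$$\mathbb E\sup_{\tau\ge0}\big[\Pi(\lambda_j\tau)-\bar r_j\tau\big].$$

This is infinite if $\bar r_j\le\lambda_j$. Otherwise it equals $\lambda_j/(2(\bar r_j-\lambda_j))$, by the Pollaczek–Khinchine formula. Sum over $j$, and use the Cauchy–Schwarz inequality with $\sum_j(\bar r_j-\lambda_j)\le\epsilon r(\mathcal J)$. ∎

## V. BACKLOG FOR FRAME-BASED SCHEDULING POLICIES

In this section we attain the lower bound in heavy traffic. The policy sends one joint message per frame and gives priority to $G_1,G_2,\dots$ in that order. It keeps the schedule nearly proportional to $r$, so that only the tight sets constrain it.

Let $r_*=\min_jr_j$. Choose $\beta\in(0,1/2]$ such that $r(S)+3\beta u_m\le C(S)$ for every non-empty set $S$ that is not tight.

*Lemma 5.1:* Let $0<\eta\le1/4$. Suppose that $T>0$ and integers $c_1,\dots,c_m$ satisfy

$$(1-\eta\epsilon)Tu_k<c_k<Tu_k,\qquad1\le k\le m,\tag{3}$$

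$$2\epsilon u_m\le\beta r_*,\qquad\beta Tr_*>1,\qquad Je^{-\beta^2Tr_*/8}<\eta\epsilon/2.\tag{4}$$

Then $Q^*(\epsilon)\le\mathbb EZ((1-2\eta)\epsilon)+3Tu_m$.

*Proof:* The conditions on $T$ are strict. For large $M$ we may thus round $T$ to a multiple of $1/\ln M$, a change that vanishes in the limit. Use frames of length $T$ and take $\mathsf K=c_m$. Put $c_0=0$ and $\ell_j=\lfloor(1-\beta)Tr_j\rfloor$. By (3) and (4),

$$\ell_j\ge(1-2\beta)Tr_j,\qquad c_k-c_{k-1}\ge Ta_k-\eta\epsilon Tu_m\ge\ell(G_k).$$

Suppose $q_j$ messages wait at queue-$j$ when a frame starts. If some $q_j<\ell_j$, leave the frame idle. Otherwise set $d_0=0$ and

$$d_k=\min\{c_k,\ d_{k-1}+q(G_k)\}.$$

Then $\ell(G_k)\le d_k-d_{k-1}\le q(G_k)$. We can therefore choose integers $s_j\in[\ell_j,q_j]$ with $s(S_k)=d_k$ for all $k$. Transmit a full joint message of this schedule.

For tight sets, $s(S_k)\le c_k<Tu_k$. For any other non-empty $S$,

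$$s(S)\le Tu_m-(1-2\beta)Tr(S^c)\le T\big(r(S)+2\beta u_m\big)\le(1-\beta)TC(S).$$

Thus $s/T\in\kappa\mathcal C$ for a fixed $\kappa<1$. By Lemma 2.1(b), for a suitable $\rho$ and all large $M$, every transmission ends within its frame.

Let $A_n$ be the vector of arrivals during frame $n-1$, and let $\xi_n$ indicate that frame $n$ is not idle. Let $X_k(n)$ count the messages of $S_k$ left waiting after the selection for frame $n$. Then $X_0(n)=X_k(0)=0$ and

$$X_k(n)=\max\{X_k(n-1)+A_n(S_k)-c_k\xi_n,\ X_{k-1}(n)\}.$$

Iteration gives

$$X_m(n)=\max_{n\ge t_1\ge\dots\ge t_m\ge t_{m+1}=0}\ \sum_{k=1}^m\sum_{i=t_{k+1}}^{t_k-1}\big[A_{n-i}(S_k)-c_k\xi_{n-i}\big].\tag{5}$$

Let $\zeta_n$ indicate that $A_{n,j}<\ell_j$ for some $j$. These variables are i.i.d., and $\xi_n\ge1-\zeta_n$. Since $\epsilon\le\beta/2$, the Poisson lower tail bound gives $\mathbb E\zeta_n\le Je^{-\beta^2Tr_*/8}<\eta\epsilon/2$. Also,

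$$c_k\xi_n\ge Tu_k\big[(1-2\eta\epsilon)-(\zeta_n-\eta\epsilon)\big].$$

Substituting in (5) and summing by parts,

$$X_m(n)\le\max_{n\ge t_1\ge\dots\ge t_m\ge0}\sum_k\Big[\sum_{i=0}^{t_k-1}A_{n-i}(G_k)-(1-2\eta\epsilon)a_kTt_k\Big]+Tu_m\max_{0\le t\le n}\sum_{i=0}^{t-1}(\zeta_{n-i}-\eta\epsilon).$$

The first maximum has mean at most $\mathbb EZ((1-2\eta)\epsilon)$, because $(1-2\eta\epsilon)/(1-\epsilon)\ge1+(1-2\eta)\epsilon$. Kingman's inequality [17] bounds the mean maximum of a random walk with negative drift by the step variance divided by twice the absolute drift. The second maximum thus has mean at most $1/2$.

During frame $n$, at most $X_m(n)+c_m+A_{n+1}(\mathcal J)$ messages are present. The last two terms have total mean at most $2Tu_m$, which proves the bound. ∎

*Theorem 5.1:* For all powers and every $r$ on the dominant face, $\lim_{\epsilon\to0}\epsilon Q^*(\epsilon)=\Gamma(a)$.

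*Proof:* Theorem 4.1 gives the lower bound. Fix $\eta\in(0,1/4]$. The set of $t$ for which every $tu_k$ is within $\eta^2u_1/4$ of an integer has bounded gaps, since a linear flow on a torus is uniformly recurrent. For small $\epsilon$, it therefore contains some $T_0\in[\eta/\epsilon,2\eta/\epsilon]$.

Let $c_k$ be an integer nearest to $T_0u_k$, so that $|c_k/(T_0u_k)-1|\le\eta\epsilon/4$. Then $T=(1+\eta\epsilon/2)T_0$ satisfies (3), and (4) holds for small $\epsilon$. Lemmas 5.1 and 4.1 give

$$\limsup_{\epsilon\to0}\epsilon Q^*(\epsilon)\le\frac{\Gamma(a)}{1-2\eta}+9\eta u_m.$$

Let $\eta\to0$. ∎

## VI. THE ORDER OF THE HEAVY-TRAFFIC CONSTANT

For a finite sequence $x$ of positive numbers, let $|x|$ denote its sum. Its *pivot* is the first index $k$ with $x_1+\dots+x_k\ge|x|/2$. Let $x^-$ and $x^+$ be the parts strictly before and strictly after the pivot. Each has sum at most $|x|/2$. Define $v(\emptyset)=g(\emptyset)=0$ and

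$$v(x)^{2/3}=|x|^{2/3}+\big(v(x^-)+v(x^+)\big)^{2/3},\qquad g(x)=g(x^-)+1+\frac{v(x^+)}{|x|}.\tag{6}$$

We shall prove that $\Gamma(a)\asymp g(a)$. We first study a supremum without drift. Put

$$X(\tau)=\sum_kB_k(x_k\tau_k),\qquad W(x)=\mathbb E\max_{1\ge\tau_1\ge\tau_2\ge\dots\ge0}X(\tau),\qquad V(x)=W(x)^2,$$

with $W(\emptyset)=0$. If the heights are confined to a deterministic interval, or *window*, of length $h$, the expected maximum is $\sqrt{hV(x)}$. This follows from scaling and stationarity of Brownian increments. Both $V$ and $v$ are homogeneous of degree one. Constant staircases give

$$V(x)\ge2|x|/\pi,\tag{7}$$

with equality for a single entry.

We use the Maurey–Pisier inequality [18, Theorem 2.2]: if $F$ is a Lipschitz map between finite-dimensional spaces, $\varphi$ is convex, and $\xi,\xi'$ are independent standard Gaussian vectors, then

$$\mathbb E\varphi\big(F(\xi)-\mathbb EF(\xi)\big)\le\mathbb E\varphi\Big(\frac\pi2\,DF(\xi)\xi'\Big).\tag{8}$$

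*Lemma 6.1:* $V(x)\lesssim v(x)$.

*Proof:* By induction in (6), it suffices to find an absolute constant $b_1$ such that

$$V(x)^{2/3}\le\big(V(x^-)+V(x^+)\big)^{2/3}+b_1|x|^{2/3}.\tag{9}$$

Normalize $|x|=1$ and put $W_0^2=V(x^-)+V(x^+)$. Let $H(y)$ be the maximum of $X$ over staircases in $[0,1]$ whose pivot has height $y$, and let $\widetilde H=H-\mathbb EH$.

*The mean of $H$.* Put $y_0=V(x^+)/W_0^2$, or $y_0=0$ if $W_0=0$. For the unit vectors $e(y)=(\sqrt{1-y},\sqrt y)$,

$$\mathbb EH(y)=\sqrt{(1-y)V(x^-)}+\sqrt{yV(x^+)}=W_0\Big(1-\frac{\|e(y)-e(y_0)\|^2}2\Big)\le W_0-\frac{W_0}4(y-y_0)^2.\tag{10}$$

*The fluctuations of $H$.* We claim that, for $0\le y<y'\le1$,

$$\mathbb E\max_{y\le t\le y'}\big|\widetilde H(t)-\widetilde H(y)\big|^2\le\pi^2(y'-y).\tag{11}$$

It suffices to prove this with all heights, and $y,y',t$, restricted to multiples of $1/n$. Continuity and dominated convergence then give (11) as $n\to\infty$. On the grid, $H(t)$ is a maximum of finitely many distinct linear functions of a Gaussian vector. Its maximizer $\tau(t)$ is almost surely unique.

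Coordinatewise minima and maxima satisfy

$$X(\tau\wedge\tau')+X(\tau\vee\tau')=X(\tau)+X(\tau').$$

For $t\le t'$, the minimum of $\tau(t)$ and $\tau(t')$ is feasible for $H(t)$, and their maximum is feasible for $H(t')$. The identity makes both of them maximizers. Hence $\tau(t)\le\tau(t')$.

The same argument gives $\tau(y')\le\hat\tau$, where $\hat\tau$ is the maximizer in the window $[y'-y,\,1+y'-y]$ with pivot height $y'$. By stationarity of increments, $\hat\tau$ has the law of $\tau(y)+(y'-y)$. Therefore

$$\mathbb E\sum_kx_k\big(\tau_k(y')-\tau_k(y)\big)\le y'-y.\tag{12}$$

Apply (8) to $F=(H(t)-H(y))_{y\le t\le y'}$, with $\varphi$ the squared maximum norm. The derivative in (8) is $(X'(\tau(t))-X'(\tau(y)))_t$, where $X'$ is an independent copy of $X$. Given $X$, this process has independent centred increments, because $\tau(t)$ is non-decreasing in $t$. Its final variance is the sum in (12). Doob's $L^2$ inequality now gives (11).

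*Maximizing over the pivot height.* Let $O(\delta)$ be the oscillation of $\widetilde H$ on $[y_0-\delta,y_0+\delta]\cap[0,1]$. By (11), $\mathbb EO(\delta)^2\lesssim\delta$. If $W_0<1$, then $W(x)\le1+\mathbb EO(1)\lesssim1$, and (9) holds.

Otherwise, split the range $|y-y_0|>\delta$ into the ranges $2^i\delta<|y-y_0|\le2^{i+1}\delta$. From (10) and the inequality $p-q\le p^2/(4q)$,

$$\max_yH(y)\le W_0+\widetilde H(y_0)+O(\delta)+\sum_{i\ge0}\frac{O(2^{i+1}\delta)^2}{W_04^i\delta^2}.$$

Taking expectations, $W(x)-W_0\lesssim\sqrt\delta+1/(W_0\delta)$. The choice $\delta=W_0^{-2/3}$ gives $W(x)-W_0\lesssim W_0^{-1/3}$. Since $W_0\ge1$, this implies $W(x)^{4/3}-W_0^{4/3}\lesssim1$, which is (9). ∎

*Lemma 6.2:* $V(x)\gtrsim v(x)$.

*Proof:* Normalize $|x|=1$ and put $\Phi=v(x)^{2/3}$. Form the tree with root $x$, at depth zero, in which the children of a node $I$ are the non-empty sequences among $I^-,I^+$.

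*Weights on the tree.* Define $\mu_x=1$ and, for each child $I'$ of $I$,

$$\mu_{I'}=\mu_I\frac{v(I')}{v(I^-)+v(I^+)}.$$

By (6), $(v(I)/\mu_I)^{2/3}=(|I|/\mu_I)^{2/3}+(v(I')/\mu_{I'})^{2/3}$. At a leaf, $v(I)=|I|$. Along every path from the root to a leaf we thus have

$$\sum_I(|I|/\mu_I)^{2/3}=\Phi.\tag{13}$$

Put $z_I=|I|^{2/3}\mu_I^{1/3}$. Averaging (13) over the leaves with weights $\mu$ gives $\sum_Iz_I=\Phi$, the sum being over all nodes. By Hölder's inequality, the sum $L_j$ of $z_I$ at depth $j$ is non-increasing in $j$, and $L_0=1$.

Write $I_1,\dots,I_4$ for $I^{--},I^{-+},I^{+-},I^{++}$, giving weight zero to empty sequences. Call $I$ *regular* if $|I_i|\ge|I|/8$ and $\mu_{I_i}\ge\mu_I/8$ for all four $i$.

On the compact set where $0\le p_i\le1/4$, $q_i\ge0$ and $\sum q_i\le1$, the function $\sum_{i=1}^4p_i^{2/3}q_i^{1/3}$ is at most one, with equality only if all $p_i=q_i=1/4$. Hence there is an absolute $\eta_0>0$ such that every irregular node has $z_I-\sum_iz_{I_i}\ge\eta_0z_I$. These differences are non-negative for all nodes, and their total is $L_0+L_1\le2$.

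Call $I$ *active* if it is regular and its depth is divisible by 12. The preceding facts give

$$\sum_{I\text{ active}}z_I\ge\frac\Phi{12}-\frac2{\eta_0}.\tag{14}$$

Set $\theta_I=\frac18\Phi^{-1/2}(|I|/\mu_I)^{1/3}$. By (13), $\theta_I\le1/8$, and $32\sum\theta_I^2\le1/2$ along every path.

*A family of staircases.* Give the root the window $[0,1]$. Suppose a node $I$ of even depth has a window of length $h$. Starting at its top, give $I_1,\dots,I_4$ consecutive subwindows of lengths $h\mu_{I_i}/\mu_I$.

If $I$ is active, choose a sign and translate the two middle subwindows by $\pm\theta_Ih$. Shorten one outer subwindow and lengthen the other accordingly, which regularity permits. Whether or not $I$ is active, place each existing pivot of $I^-,I,I^+$ at the common endpoint of the two subwindows it separates. Continue recursively.

Every choice of signs produces a staircase. The family for any window is an affine image of the family for $[0,1]$.

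*The effect of later signs.* Give $I$ the window $[0,1]$, and let $D_I$ be the largest amount by which the height of one of its entries varies over the family. For inactive $I$ of even depth, $\mu_ID_I=\max_i\mu_{I_i}D_{I_i}$. For active $I$, a change of sign moves endpoints by at most $2\theta_I$, and no subwindow exceeds twice its nominal length. Hence

$$\mu_ID_I\le2\theta_I\mu_I+2\max_i\mu_{I_i}D_{I_i}.$$

The quantity $\theta_I\mu_I$ is proportional to $|I|^{1/3}\mu_I^{2/3}$, so it decreases by a factor of at least 16 over 12 levels. Induction from the leaves gives, at every depth divisible by 12,

$$\max_i\mu_{I_i}D_{I_i}\le\tfrac3{16}\theta_I\mu_I,\qquad\mu_ID_I\le3\theta_I\mu_I.\tag{15}$$

*The gain from one sign.* Let $f_I$ be the expected maximum of $\sum_{k\in I}B_k(x_k\tau_k)$ over the family of $I$ in $[0,1]$, and put $F_I=\sqrt{\mu_I}f_I$. For inactive $I$ of even depth, $F_I=\sum_iF_{I_i}$.

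For active $I$, let $Y_+$ and $Y_-$ be the maxima with the sign at $I$ fixed. For $k\in I_2$, let $t_k$ be the largest height of entry $k$ under the minus sign. The plus sign translates its possible heights by $2\theta_I$, so by (15) they are then all at least $t_k+\theta_I$. Consider

$$\Delta=\sum_{k\in I_2}\big[B_k(x_k(t_k+\theta_I))-B_k(x_kt_k)\big].$$

This is a centred Gaussian variable of variance at least $|I|\theta_I/8$. It is independent of $(Y_+-\Delta,Y_-)$, which depends only on increments outside these intervals. By symmetry of $\Delta$, $\mathbb E|Y_+-Y_-|\ge\mathbb E|\Delta|$. Therefore

$$f_I=\mathbb E\max(Y_+,Y_-)\ge\tfrac12(\mathbb EY_++\mathbb EY_-)+\tfrac12\mathbb E|\Delta|.$$

With the sign fixed, the subwindows have deterministic lengths $h_i^\pm$, and $\mathbb EY_\pm=\sum_i(h_i^\pm)^{1/2}f_{I_i}$. Each length differs from its nominal value by factors $1\pm t$ with $|t|\le8\theta_I\le1$. Since $\frac12(\sqrt{1+t}+\sqrt{1-t})\ge1-t^2/2$,

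$$F_I\ge(1-32\theta_I^2)\sum_iF_{I_i}+b_2\sqrt{|I|\mu_I\theta_I}$$

for an absolute $b_2>0$.

The product of the factors $1-32\theta_I^2$ along any path is at least $1/2$. Also, $\sqrt{|I|\mu_I\theta_I}=8^{-1/2}\Phi^{-1/4}z_I$. Iterating from the root gives

$$W(x)\ge F_x\gtrsim\Phi^{-1/4}\sum_{I\text{ active}}z_I.$$

If $\Phi\ge48/\eta_0$, then (14) gives $W(x)\gtrsim\Phi^{3/4}=\sqrt{v(x)}$. For smaller $\Phi$, use (7). ∎

*Theorem 6.1 (Order of the Minimum Backlog):* For every $J$, all powers and every $r$ on the dominant face,

$$\lim_{\epsilon\to0}\epsilon Q^*(\epsilon)=\Gamma(a)\asymp g(a),$$

where $g$ is defined in (6) and the constants are absolute.

*Proof:* The equality is Theorem 5.1. Put $a^{(0)}=a$ and $a^{(i+1)}=(a^{(i)})^-$, until the sequence is empty. Let $U_i=|a^{(i)}|$ and let $k_i$ be the pivot of $a^{(i)}$. *Block* $i$ consists of the entries of $a^{(i)}$ from $k_i$ onward. The blocks partition $a$, and block $i$ has sum between $U_i/2$ and $U_i$.

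Let $V_i$ be the value of $V$ on block $i$. Fixing its first height at one shows that $V_i\ge V((a^{(i)})^+)$, and (7) gives $V_i\ge U_i/\pi$. Maximizing its first term separately gives $\sqrt{V_i}\le\sqrt{U_i}+W((a^{(i)})^+)$. By Lemmas 6.1 and 6.2,

$$\sum_iV_i/U_i\asymp g(a).$$

For the lower bound, stack windows of lengths $h_0,h_1,\dots$ upward from zero, and maximize the Brownian terms of block $i$ within window $i$. The result is a staircase with $\sum_ka_k\tau_k\le\sum_ih_iU_i$. Taking $h_i=V_i/(4U_i^2)$ gives

$$\Gamma(a)\ge\sum_i\big(\sqrt{h_iV_i}-h_iU_i\big)=\sum_i\frac{V_i}{4U_i}.$$

For the upper bound, regard a staircase as the function equal to $\tau_k$ on $(u_{k-1},u_k]$. Since $u_{k_i}\ge U_i/2$, this function is at least $\tau_{k_i}$ on $(U_i/4,U_i/2]$. These intervals are disjoint, so $\sum_ka_k\tau_k\ge\sum_iU_i\tau_{k_i}/4$. Hence

$$\Gamma(a)\le\sum_i\mathbb E\sup_{h\ge0}\big[Y_i(h)-U_ih/4\big],$$

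where $Y_i(h)\ge0$ is the maximum of the Brownian terms of block $i$ in the window $[0,h]$.

This is a supremum of centred Gaussian variables of variance at most $hU_i\le\pi hV_i$, and its mean is $\sqrt{hV_i}$. Gaussian concentration gives $\mathbb EY_i(h)^4\lesssim h^2V_i^2$. Since $Y_i$ is non-decreasing and $p-q\le p^4/q^3$, for any $h_*>0$ we have

$$\sup_h\big[Y_i(h)-U_ih/4\big]\le Y_i(h_*)+\sum_{l\ge0}\frac{Y_i(2^{l+1}h_*)^4}{(2^lU_ih_*/4)^3}.$$

With $h_*=V_i/U_i^2$, the right side has mean $\lesssim V_i/U_i$. ∎

## VII. INTERPRETATION FOR MANY TRANSMITTERS

In this section we evaluate the recursion for three families of powers.

*Lemma 7.1:* For a non-empty sequence $x$,

$$\Big(\frac12\Big\lfloor\log_2\frac{|x|}{\max x}\Big\rfloor\Big)^{3/2}\le\frac{v(x)}{|x|}\le\Big(1+\log_2\frac{|x|}{\min x}\Big)^{3/2}.$$

*Proof:* If the tree of $x$ has $d$ levels, induction in (6) gives $v(x)\le|x|d^{3/2}$. The sums at least halve at each level, so $d\le1+\log_2(|x|/\min x)$.

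Induction and Hölder's inequality give $v(x)^{2/3}|x|^{1/3}\ge\sum_I|I|$, summed over all nodes. The nodes at depth $j$ omit fewer than $2^j$ entries. They thus contribute at least $|x|/2$ whenever $2^{j+1}\le|x|/\max x$. ∎

*Theorem 7.1 (Equal Powers):* Let $P_j/\sigma^2=\gamma$ for all $j$. In this theorem and its proof, constants may depend on $\gamma$.

(a) At a corner point, $\Gamma\asymp(\ln J)^{3/2}$. No point of the dominant face has a larger $\Gamma$.

(b) At a corner point, for $J\ge J_0(\gamma)$ and $\epsilon\le1/J$, every policy has $\overline Q(\omega)\gtrsim(\ln J)^{3/2}/\epsilon$, and every state-independent policy has $\overline Q(\omega)\gtrsim J/(\epsilon\ln J)$. These bounds hold for all $M,\mathsf K,\rho$.

(c) At a corner point, for $J\ge J_0(\gamma)$ and $\epsilon\le J^{-6}$,

$$Q^*(\epsilon)\asymp\frac{(\ln J)^{3/2}}\epsilon.$$

*Proof:* (a) At a corner point, $u_k=\ln(1+k\gamma)$, the sequence $a$ is decreasing, and

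$$\gamma e^{-u_k}\le a_k\le\gamma e^{-u_{k-1}}.$$

For a non-empty initial segment $x$ of $a$ with sum $U$, Lemma 7.1 gives $1+v(x^+)/U\lesssim U^{3/2}$. The sums of the successive segments in the recursion for $g$ at least halve. Hence $g(a)\lesssim u_J^{3/2}$.

Conversely, $|a^+|\ge u_J/2-a_1$, and every entry of $a^+$ is at most $\gamma e^{-u_J/2}$. For large $J$, Lemma 7.1 gives $g(a)\ge v(a^+)/u_J\gtrsim u_J^{3/2}$. For bounded $J$, use $g\ge1$. Theorem 6.1 now gives the stated order.

At any other point of the dominant face, $u_k=\ln(1+(\#S_k)\gamma)$. Its sequence $a$ is therefore obtained by merging consecutive entries of the corner sequence. Merging amounts to requiring equal heights in (2), which cannot increase $\Gamma$.

(b) For $\epsilon\le1/J$ we have $\epsilon J\ln(e/\epsilon)\le\ln(eJ)$. The first bound follows from (a) and Theorem 4.1. The second follows from Theorem 4.2, since $r_j\gtrsim1/J$ and $\sum_jr_j\asymp\ln J$.

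(c) It remains to prove the upper bound. A non-tight set $S$ of size $k\ge1$ satisfies

$$C(S)-r(S)\ge a_k-a_{k+1}=-\ln\Big(1-\frac{\gamma^2}{(1+k\gamma)^2}\Big)\gtrsim J^{-2}.$$

We may thus take $\beta\asymp1/(J^2\ln J)$. Choose $\eta=1/4$, $T=8/(\epsilon u_1)$ and $c_k=\lceil Tu_k\rceil-1$. Then (3) holds. For $\epsilon\le J^{-6}$,

$$\beta^2Tr_*\gtrsim\frac1{\epsilon J^5(\ln J)^2}\gtrsim\epsilon^{-1/7},\qquad\frac{\epsilon u_J}{\beta r_*}\lesssim\frac{(\ln J)^2}{J^3},$$

so (4) holds for large $J$. Lemmas 5.1 and 4.1 give

$$Q^*(\epsilon)\lesssim\frac{\Gamma(a)}\epsilon+J\ln\frac e\epsilon+\frac{\ln J}\epsilon\lesssim\frac{(\ln J)^{3/2}}\epsilon.\qquad∎$$

Every positive sequence $a$ is a corner point for some powers, namely $P_j/\sigma^2=e^{u_j}-e^{u_{j-1}}$. Two further choices show how strongly the minimum backlog depends on the powers.

*Corollary 7.1:* (a) At a corner point with equal rates, $\lim_{\epsilon\to0}\epsilon Q^*(\epsilon)\asymp(\ln J)^{5/2}$, while every state-independent policy has backlog at least $(1-\epsilon)J/(2\epsilon)$.

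(b) At a corner point with $a_k$ proportional to $2^k$, $\lim_{\epsilon\to0}\epsilon Q^*(\epsilon)\asymp J$. Thus no bound sublinear in $J$ holds for all powers.

*Proof:* If $x$ has $n$ equal entries, then $x^-$ has $\lceil n/2\rceil-1$ entries, and Lemma 7.1 gives $1+v(x^+)/|x|\asymp(\ln(en))^{3/2}$. Summing over the successive halvings of $J$ gives $g\asymp(\ln J)^{5/2}$. Theorems 6.1 and 4.2 prove (a). In (b), the pivot of every initial segment is its last index, so $g(a)=J$. ∎
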